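# An Approximation Scheme for Stochastic Multi-Product Dynamic Pricing with Loss-Averse Reference Price Effects

Claude

*Autonomous unpublished manuscript*

We study a firm that prices $n$ substitutable products over $T$ periods. Each product has its own exponentially smoothed reference price, and consumers are loss-averse. Demand functions, costs and price bounds are driven by an arbitrary exogenous discrete process that the firm can only simulate. We assume that base demand is smooth and concave, that the parameters are uniformly bounded with memory factors bounded away from one, that prices are at least cost, and that pricing at cost would keep demand bounded away from zero. Under these conditions we construct a policy whose expected profit is within $\varepsilon$ per product and period of the optimum. Each decision uses $\exp(O(\log^4(1/\varepsilon)))$ simulations and model evaluations, independently of $n$, $T$ and the number of market states, and $n$ times as many arithmetic operations. Two lower bounds mark the limits of this result. With gain-seeking consumers, some fixed accuracy is NP-hard to achieve. If reference prices average over several products, the worst-case number of simulations is exponential in a power of $1/\varepsilon$, even under loss aversion.

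*Key words:* dynamic pricing, reference price effects, multiple products, stochastic dynamic programming, approximation schemes

## 1. Introduction

Consumers who buy a product repeatedly judge its price against the prices they remember. A discount raises sales today but lowers the benchmark for tomorrow, and a price above the benchmark often loses more sales than an equal discount gains. These reference price effects make pricing a dynamic problem whose objective has a kink wherever the price equals the reference price.

Chen, Hu and Hu (2017) asked how the optimal prices can be computed. For one product with deterministic, piecewise linear demand and loss-averse consumers, they gave an exact $O(T^3)$ algorithm under a condition that limits the degree of loss aversion. Their motivation was a decision support system for thousands of products, and they closed by asking about multiple products and stochastic demand.

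Each of these features defeats dynamic programming. With $n$ interacting products, the state contains $n$ reference prices, so a grid has exponential size. With correlated demand shocks, the state also contains everything the firm has learned about the market. Methods from convex stochastic programming do not apply directly, because profit is neither concave nor smooth in prices.

In this paper, we show that neither source of dimensionality prevents near-optimal pricing for loss-averse consumers. Suppose that products are substitutes with smooth concave base demand, that each has its own reference price, and that the boundedness and positivity conditions of Assumption 1 hold. Theorem 1 then gives a policy that loses at most $\varepsilon nT$ against the best nonanticipative policy. Its number of simulations per period is quasi-polynomial in $1/\varepsilon$ and does not depend on $n$ or $T$. We impose no Markov, independence or mixing condition on the market, and no inequality between loss aversion and price sensitivity.

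The proof has three steps.

1. Profit is concave in the *squared margins*. As a result, a local improvement method reaches the global optimum at a linear rate.
2. Each improvement step separates by product. In a single-product subproblem, the marginal value of a reference price passes undamped from one period to the previous one only while the price sits at the kink. Price bounds transmit it with a factor no larger than the memory factor.
3. The resulting equation for marginal values can be solved with polylogarithmically many levels of nested simulation.

Two assumptions on consumer behavior cannot be dropped. If consumers may be gain-seeking, then even deterministic two-period instances are NP-hard to solve to some fixed accuracy (Theorem 2). If consumers form reference prices from several products, the first step above remains valid, yet every algorithm needs $2^{\Omega(\varepsilon^{-1/8})}$ simulations in the worst case (Theorem 3). Concavity alone therefore does not explain Theorem 1.

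The literature on reference price effects mostly concerns the structure of optimal prices. Greenleaf (1995), Kopalle et al. (1996), Fibich et al. (2003), Popescu and Wu (2007) and Hu et al. (2016) study when prices settle and when they cycle. Guo et al. (2025) treat long-run and myopic pricing for several products under logit demand. Chen et al. (2016) analyze a stochastic inventory model with one product, restoring concavity by moving quadratic terms between periods. To our knowledge, no earlier algorithm for these models approximates the optimum of the stochastic multi-product problem at a cost polynomial in $n$ and $T$.

A second stream studies stochastic control with a simulator. The bounds of Kearns et al. (2002) and Lan and Zhou (2021) are exponential in the horizon. Chen and Goldberg (2018) avoid this for optimal stopping, at a cost exponential in a power of $1/\varepsilon$. Closest to our work, Zhang and Jaillet (2025) and Cetin et al. (2025) run gradient methods on the space of policies and evaluate the iterates recursively, only where they are needed. We use the same device. Their general bounds, for convex and packing problems respectively, are $\exp(\mathrm{poly}(1/\varepsilon))$ per decision. Zhang and Jaillet also give an accelerated method for smooth objectives, which the kink rules out here.

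Several of our tools have precedents. Squaring variables to expose convexity under a sign condition is familiar in quadratic programming (see Kim and Kojima 2003). Fatkhullin et al. (2024) analyze local methods under such hidden convexity, and our improvement step is of the prox-linear type (Lewis and Wright 2016). The link between marginal values under proportional adjustment costs and stopping games is classical (see Karatzas and Wang 2001). We use the smoothing function of Chen and Mangasarian (1996). Grill et al. (2019) linearize a smoothed Bellman operator inside a recursive sampler for discounted problems, and Chee et al. (2026) study policy iteration for entropy-regularized stopping. The proof of Theorem 3 adapts secret sharing (Shamir 1979) and the soundness argument of the sum-check protocol (Lund et al. 1992).

Section 2 presents the model and the main theorem, and Section 3 develops the algorithm. Sections 4 and 5 give the lower bounds, and Section 6 concludes. All proofs are in the appendix.

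## 2. Model

At the start of period $t$ the firm observes a signal $\xi_t$ from a countable set. The joint law of the signals is arbitrary but does not depend on prices. We call $h_t=(\xi_1,\dots,\xi_t)$ a *history*. For each product $i$, the history determines a unit cost $c_{it}$, price bounds $L_{it}$ and $U_{it}$, coefficients $\eta^+_{it}$ and $\eta^-_{it}$, and a base demand function $d_{it}:[0,1]^n\to\mathbb R$.

The firm then chooses prices $p_{it}\in[L_{it},U_{it}]$. Starting from a given $r_1\in[0,1]^n$, reference prices follow

$$r_{i,t+1}=\alpha_i r_{it}+(1-\alpha_i)p_{it}.\tag{1}$$

The expected demand for product $i$ is

$$D_{it}=d_{it}(p_t)+\eta_{it}(r_{it}-p_{it}),\qquad \eta_{it}(z)=\eta^+_{it}\max\{z,0\}+\eta^-_{it}\min\{z,0\}.$$

A *policy* $p$ assigns feasible prices to every history. The firm's problem is

$$\mathrm{OPT}=\max_p\ \Phi(p),\qquad \Phi(p)=\mathbb E\,P(p),\qquad P(p)=\sum_{t=1}^T\sum_{i=1}^n(p_{it}-c_{it})D_{it}.\tag{2}$$

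Let $R_t(p)=\sum_i(p_i-c_{it})d_{it}(p)$ denote the base profit of period $t$.

**Assumption 1.** *There are constants $\bar\alpha\in[0,1)$, $M\ge1$ and $\beta\in(0,1]$ such that the following hold for all products and histories.*

*(a) $0\le\alpha_i\le\bar\alpha$, $\ 0\le c_{it}\le L_{it}\le U_{it}\le1$, and $0\le\eta^+_{it}\le\eta^-_{it}\le M$.*

*(b) The function $d_{it}$ is concave, continuously differentiable, and nondecreasing in $p_j$ for $j\ne i$. Each partial derivative of $R_t$ is at most $M$ in absolute value, and $\nabla R_t$ is $M$-Lipschitz in the Euclidean norm.*

*(c) If every product were always priced at cost, then $D_{it}\ge\beta$.*

Part (b) covers linear demand $d_{it}(p)=b_{it}-a_{it}p_i+\sum_{j\ne i}a_{ijt}p_j$ with nonnegative coefficients, provided that $b_{it}$, $a_{it}$ and the row and column sums of $(a_{ijt})$ are at most $M/4$. With zero costs, part (c) holds whenever $b_{it}\ge\beta$. An optimal policy exists, since policies form a countable product of compact intervals and $\Phi$ is continuous by dominated convergence.

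An algorithm accesses the instance through two kinds of *oracle calls*. A simulation returns an independent draw of the next signal after a given history. An evaluation returns, for a given history, the vectors $c,L,U,\eta^\pm$ and the gradient $\nabla R_t$ at a given point. We charge unit cost for real arithmetic, including $\exp$ and $\ln$, and for storing or comparing signals.

**Theorem 1.** *Under Assumption 1, for every $\varepsilon\in(0,1/2]$ there is a randomized algorithm that sets feasible prices period by period and earns expected profit at least $\mathrm{OPT}-\varepsilon nT$. In each period it uses at most*

$$Q(\varepsilon)=\exp\big(C\ln^4(1/\varepsilon)\big)$$

*oracle calls and $nQ(\varepsilon)$ other operations, where $C$ depends only on $\bar\alpha$, $M$ and $\beta$. The optimal policy $p^*$ is almost surely unique, and the algorithm's prices satisfy*

$$\frac1{nT}\,\mathbb E\sum_{i,t}(p_{it}-p^*_{it})^2\le\frac{4\varepsilon}{\beta}.$$

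Constants in $O(\cdot)$ below depend only on $\bar\alpha$, $M$ and $\beta$.

## 3. Loss-averse Consumers

The algorithm divides the horizon into blocks of length $O(1/\varepsilon)$. Sections 3.1 and 3.2 treat problem (2) with an arbitrary horizon $H$, and Section 3.3 joins the blocks.

### 3.1. Concavity and Decomposition

Write $m=p-c$ for the margins. Given policies $p,p'$ and $\theta\in[0,1]$, define a policy $p^\theta$ coordinatewise by

$$m^\theta=\sqrt{(1-\theta)m^2+\theta m'^2},\qquad\text{and let}\quad G=m^\theta-(1-\theta)m-\theta m'\ \ge0.$$

Each price of $p^\theta$ lies between those of $p$ and $p'$, so $p^\theta$ is feasible. The norm $\|\cdot\|$ is Euclidean, over products and periods along one signal path.

**Proposition 1.** *On every signal path,*

$$P(p^\theta)\ge(1-\theta)P(p)+\theta P(p')+\beta\sum_{i,t}G_{it}.$$

*Consequently, $\mathrm{OPT}-\Phi(p)\ge\frac\beta4\,\mathbb E\|p-p^*\|^2$ for every policy $p$ and every optimal policy $p^*$.*

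Thus (2) is a concave program in the squared margins, for every degree of loss aversion. We use this only in the analysis, because squaring destroys the linearity of (1).

Let $z_{it}=r_{it}-p_{it}$, and mark the quantities of a current policy $\bar p$ with bars. Put $K=20M/(1-\bar\alpha)^2$ and $g_{it}=\partial_iR_t(\bar p_t)+\eta_{it}(\bar z_{it})$. We replace profit by the surrogate

$$S(p;\bar p)=\sum_tR_t(\bar p_t)+\sum_{i,t}\Big[g_{it}(p_{it}-\bar p_{it})+\bar m_{it}\,\eta_{it}(z_{it})-\frac K2(r_{i,t+1}-\bar r_{i,t+1})^2\Big].$$

It linearizes the interaction between products but keeps each kink.

**Proposition 2.** *Let $\theta=(\beta/(8K))^2$. If a policy $p$ maximizes $\mathbb E\,S(\cdot\,;\bar p)$ to within $\chi$, then*

$$\mathrm{OPT}-\Phi(p)\le(1-\theta)\big(\mathrm{OPT}-\Phi(\bar p)\big)+\chi.$$

The surrogate separates by product. Fix a product and drop its index. By (1), $p_t=r_{t+1}-\alpha z_t$ and $z_t=(r_t-r_{t+1})/(1-\alpha)$. After we divide by $-K$ and discard constants, the product's subproblem becomes

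$$\min\ \mathbb E\sum_{t=1}^H\Big[\tfrac12(r_{t+1}-v_t)^2+\psi_t(r_t-r_{t+1})\Big]\quad\text{s.t.}\quad \underline q_t(r_t)\le r_{t+1}\le\overline q_t(r_t).\tag{3}$$

Here $\underline q_t(r)=\alpha r+(1-\alpha)L_t$, $\ \overline q_t(r)=\alpha r+(1-\alpha)U_t$, and

$$\psi_t(y)=\max\{w_t^-y,\,w_t^+y\},\qquad w_t^\pm=\frac{\alpha g_t-\bar m_t\eta_t^\pm}{K(1-\alpha)},\qquad v_t=\bar r_{t+1}+\frac{g_t}K.\tag{4}$$

Loss aversion gives $w_t^-\le w_t^+$. Since $|g_t|\le2M$, we have $|w_t^\pm|\le1$ and $|r-v_t|\le2$ for $r\in[0,1]$. The data at $h_t$ require only one evaluation and the vectors $\bar r_t$ and $\bar r_{t+1}$.

### 3.2. The Single-Product Subproblem

We now index data by the history $h$, and write $h'$ for a random successor of $h$. Expectations over $h'$ are zero in period $H$. The dynamic program for (3), defined for all real $r$ and $q$, is

$$F_h(q)=\tfrac12(q-v_h)^2+\mathbb E[V_{h'}(q)\mid h],\qquad V_h(r)=\min_{\underline q_h(r)\le q\le\overline q_h(r)}\{\psi_h(r-q)+F_h(q)\}.$$

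By backward induction these functions are finite and convex, and $F_h$ is strongly convex. Let $f(h,\cdot)$ be the right derivative of $F_h$.

**3.2.1. Structure.** As in the deterministic analysis of Chen, Hu and Hu (2017), the optimal decision falls into a gain regime, a loss regime or a neutral regime. We express this as an equation for $f$. Let $\operatorname{med}$ denote the median of three numbers, and define

$$\Gamma_h(r,w;f)=(1-\alpha)w+\alpha\operatorname{med}\{f(h,\underline q_h(r)),\ w,\ f(h,\overline q_h(r))\}.$$

With $\Gamma^\pm=\Gamma_h(r,w_h^\pm;f)$, set

$$\big(A_h(r;f),B_h(r;f)\big)=\begin{cases}(\Gamma^-,\Gamma^-),&r<L_h,\\(\Gamma^-,\Gamma^+),&L_h\le r<U_h,\\(\Gamma^+,\Gamma^+),&r\ge U_h.\end{cases}\tag{5}$$

**Proposition 3.** *The marginal values satisfy*

$$f(h,r)=r-v_h+\mathbb E\big[\operatorname{med}\{A_{h'}(r;f),\ f(h',r),\ B_{h'}(r;f)\}\ \big|\ h\big].\tag{6}$$

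The bounds $A$ and $B$ use only two values of $f$. Whatever numbers are substituted for those values, $A\le B$. Errors of at most $e$ in them change $A$ and $B$ by at most $\bar\alpha e$.

**3.2.2. Smoothing.** Simulating (6) directly takes $H$ levels of nesting, whereas a linear recursion takes only one. We therefore smooth (6) and apply Newton steps. For $\tau>0$ and $A\le B$, let

$$\varphi_\tau(y,A,B)=y+\zeta_\tau(A-y)-\zeta_\tau(y-B),\qquad \zeta_\tau(x)=\tau\ln\big(1+\exp(x/\tau)\big).$$

The limit $\varphi_0$ is the median. With $\sigma(x)=1/(1+\exp(-x))$, put

$$\kappa^A=\sigma\Big(\frac{A-y}\tau\Big),\qquad\kappa^B=\sigma\Big(\frac{y-B}\tau\Big),\qquad\kappa_\tau(y,A,B)=\kappa^A+\kappa^B.$$

Since $A\le B$, we have $\kappa_\tau\in[0,1]$. The gradient of $\varphi_\tau$ is $(1-\kappa_\tau,\kappa^A,\kappa^B)$. Thus $\varphi_\tau$ is nondecreasing in $y$, with limits $A$ and $B$, and it takes values in $[A,B]$.

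Define $f^\tau$ by backward induction from (6), with the outer median replaced by $\varphi_\tau$ and with $A,B$ computed from $f^\tau$. Then $f^0=f$. Let $\|\cdot\|_\infty$ be the supremum over histories and $r\in[0,1]$, and set

$$W=\frac3{1-\bar\alpha},\qquad\Lambda=\frac{1+\ln H}{1-\bar\alpha},\qquad\rho=\frac{1-\bar\alpha}6.$$

**Lemma 1.** *For all $\tau,\tau'\ge0$, we have $\|f^\tau\|_\infty\le W$ and $\|f^\tau-f^{\tau'}\|_\infty\le\Lambda|\tau-\tau'|$.*

**Lemma 2.** *Let $A\le B$, $\hat A\le\hat B$ and $e=\rho\tau$. Suppose that $|y-\hat y|\le e$ and $|A-\hat A|,|B-\hat B|\le\bar\alpha e$. With $\hat\kappa=\kappa_\tau(\hat y,\hat A,\hat B)$,*

$$\big|\varphi_\tau(y,A,B)-\varphi_\tau(\hat y,\hat A,\hat B)-(1-\hat\kappa)(y-\hat y)\big|\le\hat\kappa\,(1-3\rho)\,e.$$

The factor $\hat\kappa$ is essential. A period that creates a linearization error proportional to $\hat\kappa$ also multiplies all errors from later periods by $1-\hat\kappa$. These errors therefore do not accumulate over the horizon.

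**3.2.3. Computation.** For a target accuracy $\delta\in(0,1/2]$, set

$$\nu=\frac{\rho^2}\Lambda,\qquad\tau_j=\frac W\rho(1-\nu)^j,\qquad\gamma=\frac{\nu\delta}{48WH},\qquad N=\Big\lceil512\Big(\frac{WH}{\nu\delta}\Big)^2\ln\frac2\gamma\Big\rceil.$$

Let $J$ be the first index with $2\Lambda\tau_J\le\delta$.

**Algorithm 1:** $\mathrm{Est}(j,h_t,r)$

1. If $j=0$, return $0$. Otherwise let $\tau=\tau_{j-1}$.
2. Repeat the following $N$ times independently.
   - Simulate a continuation $h_{t+1},\dots,h_H$, and set $Y_H=r-v_{h_H}$.
   - For $s=H,\dots,t+1$, call $\mathrm{Est}(j-1,h_s,\cdot)$ with fresh samples at $r$, $\underline q_{h_s}(r)$ and $\overline q_{h_s}(r)$. Let $\hat y$ be the first answer, and compute $\hat A,\hat B$ from the other two by (5). Set
   $$Y_{s-1}=r-v_{h_{s-1}}+\varphi_\tau(\hat y,\hat A,\hat B)+\big(1-\kappa_\tau(\hat y,\hat A,\hat B)\big)(Y_s-\hat y).$$
3. Return the average of the $N$ values of $Y_t$, truncated to $[-W,W]$.

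**Proposition 4.** *For every history $h$ and every $r\in[0,1]$,*

$$\mathbb E\,|\mathrm{Est}(J,h,r)-f(h,r)|\le2\delta.$$

*The call uses $\exp(O(\ln^3(H/\delta)))$ simulations, operations and requests for the data of (3). The histories that it samples do not depend on $r$ or on those data.*

The last property allows all products to share their simulations. Otherwise, each round of improvement would multiply the work by $n$.

### 3.3. The Pricing Algorithm

Set

$$H=\Big\lceil\frac{2M}{(1-\bar\alpha)\varepsilon}\Big\rceil,\qquad I=\Big\lceil\frac1\theta\ln\frac{12M}\varepsilon\Big\rceil,\qquad\frac1\delta=\Big\lceil\frac{24KW}{\theta\varepsilon}\Big\rceil.$$

Divide the horizon into blocks of $H$ periods. If the last block is shorter, use its actual length there. Treat each block as an instance of (2), conditional on the earlier signals and starting from the firm's actual reference prices.

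**Algorithm 2** (one block)

1. Let $p^{(0)}$ be the policy that charges the lower bounds.
2. For $k=1,\dots,I$, form the subproblems (3) from $\bar p=p^{(k-1)}$. Define $p^{(k)}$ at a history $h$ as follows.
   - For each product, call $\mathrm{Est}(J,h,x)$ at $x=0,\delta,\dots,1-\delta$. Use the same simulated histories for all products, and call this collection $\omega(k,h)$.
   - Extend each answer as a constant over $[x,x+\delta)$. Let $\hat F_h(q)$ be the integral of this step function from $0$ to $q$.
   - Let $r$ be the product's reference price at $h$ under $p^{(k)}$. Choose the smallest minimizer $q$ of $\psi_h(r-q)+\hat F_h(q)$ on $[\underline q_h(r),\overline q_h(r)]$, and set the price to $(q-\alpha r)/(1-\alpha)$.
3. At each realized history, charge $p^{(I)}$. Evaluate the policies recursively, only where needed. Draw each $\omega(k,h)$ on first use and keep it for the rest of the block.

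Each round consumes $O(\ln^2(1/\varepsilon))$ levels of nesting, there are $O(\ln(1/\varepsilon))$ rounds, and each level has polynomial width. This gives the exponent in Theorem 1.

## 4. The Gain-seeking Case

For one product with deterministic demand, the discretization of Chen, Hu and Hu (2017) reaches any fixed accuracy in polynomial time, whatever the consumers' attitude toward gains. With many products, the direction of the kink matters.

**Theorem 2.** *In Assumption 1(a), replace the condition on $\eta^\pm$ by $0\le\eta^-_{it}\le\eta^+_{it}\le M$. There is a constant $\varepsilon_0>0$ such that finding prices with profit at least $\mathrm{OPT}-\varepsilon_0nT$ is NP-hard. This holds for $T=2$, deterministic linear base demand, zero costs, $\bar\alpha=0$, $M=12$ and $\beta=1$.*

In the reduction, each gain-seeking product must choose between a markup and a markdown. Loss-neutral products link these choices so that profit counts the edges of a cut.

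## 5. Shared Reference Prices

Consumers may compare a price with recent prices across a group of products. To model this, replace (1) by

$$r_{t+1}=\Theta p_t,\tag{7}$$

where $\Theta$ is a fixed nonnegative matrix with unit row sums. Proposition 1 still holds, since its proof needs only that reference prices are affine and nondecreasing in earlier prices. However, the surrogate no longer separates by product, and no other method achieves a quasi-polynomial bound.

**Theorem 3.** *Suppose that an algorithm earns at least $\mathrm{OPT}-\varepsilon nT$ in expectation on every instance with dynamics (7) that satisfies Assumption 1 with $M=12$ and $\beta=1$. Then its worst-case number of simulations per period is $2^{\Omega(\varepsilon^{-1/8})}$ as $\varepsilon\to0$. This holds even if $n$ and $T$ are polynomial in $1/\varepsilon$, base demand is linear without cross-price terms, and the column sums of $\Theta$ are at most three.*

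Theorem 3 needs no complexity assumption, and it allows unlimited computation between oracle calls.

## 6. Conclusion

For loss-averse consumers with product-specific reference prices, and under Assumption 1, near-optimal prices can be computed with a number of simulations per period that does not grow with the assortment, the horizon or the market's state space. Concavity in squared margins gives global convergence, and the structure of each product's kink keeps the simulation shallow.

Theorem 1 is a complexity result. Its constant $C$ is large, and we do not propose Algorithm 2 for practical use as it stands. Whether the dependence on $1/\varepsilon$ can be made polynomial remains open. Our analysis also does not cover inventory constraints, or consumer segments with different memory factors for the same product.

## References

Alimonti, P., V. Kann. 2000. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* **237** 123–134.

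Cetin, S., Y. Chen, D. A. Goldberg. 2025. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

Chee, D., N. Frikha, L. Li. 2026. A monotone limit approach to entropy-regularized American options. arXiv:2602.18062.

Chen, C., O. L. Mangasarian. 1996. A class of smoothing functions for nonlinear and mixed complementarity problems. *Computational Optimization and Applications* **5** 97–138.

Chen, X., P. Hu, Z. Hu. 2017. Efficient algorithms for the dynamic pricing problem with reference price effect. *Management Science* **63**(12) 4389–4408.

Chen, X., P. Hu, S. Shum, Y. Zhang. 2016. Dynamic stochastic inventory management with reference price effects. *Operations Research* **64**(6) 1529–1536.

Chen, Y., D. A. Goldberg. 2018. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

Fatkhullin, I., N. He, Y. Hu. 2024. Stochastic optimization under hidden convexity. arXiv preprint.

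Fibich, G., A. Gavious, O. Lowengart. 2003. Explicit solutions of optimization models and differential games with nonsmooth (asymmetric) reference-price effects. *Operations Research* **51**(5) 721–734.

Greenleaf, E. A. 1995. The impact of reference price effects on the profitability of price promotions. *Marketing Science* **14**(1) 82–104.

Grill, J.-B., O. Darwiche Domingues, P. Ménard, R. Munos, M. Valko. 2019. Planning in entropy-regularized Markov decision processes and games. *Advances in Neural Information Processing Systems* **32**.

Guo, M. A., H. Jiang, Z.-J. M. Shen. 2025. Multiproduct dynamic pricing with reference effects under logit demand. *Manufacturing & Service Operations Management* **27**(5) 1645–1663.

Hu, Z., X. Chen, P. Hu. 2016. Dynamic pricing with gain-seeking reference price effects. *Operations Research* **64**(1) 150–157.

Karatzas, I., H. Wang. 2001. Connections between bounded-variation control and Dynkin games. *Optimal Control and Partial Differential Equations*. IOS Press.

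Kearns, M., Y. Mansour, A. Y. Ng. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* **49** 193–208.

Kim, S., M. Kojima. 2003. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. *Computational Optimization and Applications* **26** 143–154.

Kopalle, P. K., A. G. Rao, J. L. Assunção. 1996. Asymmetric reference price effects and dynamic pricing policies. *Marketing Science* **15**(1) 60–85.

Lan, G., Z. Zhou. 2021. Dynamic stochastic approximation for multi-stage stochastic optimization. *Mathematical Programming* **187** 487–532.

Lewis, A. S., S. J. Wright. 2016. A proximal method for composite minimization. *Mathematical Programming* **158** 501–546.

Lund, C., L. Fortnow, H. Karloff, N. Nisan. 1992. Algebraic methods for interactive proof systems. *Journal of the ACM* **39**(4) 859–868.

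Popescu, I., Y. Wu. 2007. Dynamic pricing strategies with reference effects. *Operations Research* **55**(3) 413–429.

Shamir, A. 1979. How to share a secret. *Communications of the ACM* **22**(11) 612–613.

Zhang, J., P. Jaillet. 2025. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

## Appendix

### Proof of Proposition 1

Fix a signal path and a coordinate $k=(i,t)$. In $D_k$, replace $d_{it}$ by its tangent plane at $p^\theta_t$. Replace $\eta_{it}(z)=\min\{\eta^+_{it}z,\eta^-_{it}z\}$ by a linear piece that is active at $p^\theta$. The result is an affine function of the margins,

$$\ell(m)=\ell_0+\sum_j\ell_jm_j,$$

where $j$ ranges over product-period pairs. It dominates $D_k$ whenever all prices lie in $[0,1]$, and it equals $D_k$ at $m^\theta$. By (1) and Assumption 1(a,b), $\ell_j\ge0$ for $j\ne k$. Evaluating at $m=0$ and using Assumption 1(c) gives $\ell_0\ge\beta$.

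Now consider

$$m_k\ell(m)=\ell_0m_k+\ell_km_k^2+\sum_{j\ne k}\ell_jm_jm_k.$$

Compare each term at $m^\theta$ with the $(1-\theta,\theta)$-average of its values at $m$ and $m'$. The first term exceeds the average by $\ell_0G_k\ge\beta G_k$. The second equals the average. Each remaining term is at least the average, because the Cauchy–Schwarz inequality gives

$$m_j^\theta m_k^\theta\ge(1-\theta)m_jm_k+\theta m_j'm_k'.$$

Margins are nonnegative and $\ell\ge D_k$, so

$$m_k^\theta D_k(p^\theta)\ge(1-\theta)m_kD_k(p)+\theta m_k'D_k(p')+\beta G_k.$$

Summing over $k$ proves the first claim.

In each coordinate, $(m^\theta)^2-((1-\theta)m+\theta m')^2=\theta(1-\theta)(m'-m)^2$. Hence

$$\theta(1-\theta)(m'-m)^2\le2m^\theta G.\tag{8}$$

Take $p'=p^*$ and $\theta=1/2$. Since $m^\theta\le1$, we get $G\ge(p-p^*)^2/8$. The second claim now follows from $\Phi(p^{1/2})\le\mathrm{OPT}$. ∎

### Proof of Proposition 2

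Let $\Delta$ denote differences from $\bar p$, with $\Delta r$ ranging over periods $2,\dots,H+1$. For each product, $\Delta r_{t+1}=(1-\alpha)\sum_{s\le t}\alpha^{t-s}\Delta p_s$. Young's convolution inequality and (1) give

$$\|\Delta r\|\le\|\Delta p\|\le\frac{2\|\Delta r\|}{1-\bar\alpha},\qquad\|\Delta z\|\le2\|\Delta p\|.$$

By the definition of $S$,

$$P(p)-S(p;\bar p)-\frac K2\|\Delta r\|^2=\sum_t\big[R_t(p_t)-R_t(\bar p_t)-\nabla R_t(\bar p_t)\cdot\Delta p_t\big]+\sum_{i,t}\Delta p_{it}\big[\eta_{it}(z_{it})-\eta_{it}(\bar z_{it})\big].$$

The right side has absolute value at most $\frac52M\|\Delta p\|^2\le\frac K2\|\Delta r\|^2$. Thus every policy satisfies

$$P(p)-K\|p-\bar p\|^2\le S(p;\bar p)\le P(p).\tag{9}$$

Let $p^\theta$ interpolate between $\bar p$ and $p^*$. Fix a coordinate in which $\bar m+m^*>0$. We have $m^\theta-\bar m=\theta(m^{*2}-\bar m^2)/(m^\theta+\bar m)$ and $m^\theta+\bar m\ge\sqrt\theta(m^*+\bar m)$. By (8) and $\theta\le1/2$,

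$$(m^\theta-\bar m)^2\le\frac{2\theta\,m^\theta(m^*+\bar m)^2}{(1-\theta)(m^\theta+\bar m)^2}\,G\le\frac{2\sqrt\theta\,(m^*+\bar m)}{1-\theta}\,G\le8\sqrt\theta\,G=\frac\beta KG.$$

The final bound is trivial when $\bar m=m^*=0$. Therefore (9) and Proposition 1 give

$$\mathbb E\,S(p^\theta;\bar p)\ge\Phi(p^\theta)-\beta\,\mathbb E\sum_{i,t}G_{it}\ge(1-\theta)\Phi(\bar p)+\theta\,\mathrm{OPT}.$$

The policy $p$ in the statement satisfies $\Phi(p)\ge\mathbb E\,S(p;\bar p)\ge\mathbb E\,S(p^\theta;\bar p)-\chi$, which completes the proof. ∎

### Proof of Proposition 3

Fix $h$ and suppress it. Right derivatives commute with the expectation defining $F$, by monotone convergence of convex difference quotients. It thus suffices to show that the right derivative of $V$ is $\operatorname{med}\{A,f(r),B\}$.

For a slope $w$, let $q_w$ minimize $F(q)-wq$. Then $f(q)\ge w$ exactly when $q\ge q_w$. Define

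$$V^w(r)=\min_{\underline q(r)\le q\le\overline q(r)}\{w(r-q)+F(q)\}.$$

There are three cases, and each persists when $r$ increases slightly.

- If $q_w\le\underline q(r)$, the minimizer is $\underline q(r)$. The right derivative is $(1-\alpha)w+\alpha f(\underline q(r))$.
- If $\overline q(r)<q_w$, the minimizer is $\overline q(r)$. The right derivative is $(1-\alpha)w+\alpha f(\overline q(r))$.
- Otherwise, the minimizer is $q_w$ and the right derivative is $w$.

In each case the right derivative of $V^w$ equals $\Gamma(r,w;f)$.

If $r<L$, every feasible $q$ exceeds $r$, so $V=V^{w^-}$. If $r\ge U$, every feasible $q$ is at most $r$, so $V=V^{w^+}$. This proves the claim in those ranges.

Suppose that $L\le r<U$. Then $f(\underline q(r))\le f(r)\le f(\overline q(r))$, which implies that $\Gamma(r,w;f)$ lies between $w$ and $f(r)$. The minimizer defining $V(r)$ is the projection of $\operatorname{med}\{q_{w^-},r,q_{w^+}\}$ onto $[\underline q(r),\overline q(r)]$. Again there are three cases, each of which persists to the right.

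- If $r<q_{w^-}$, then $V=V^{w^-}$ and $f(r)\le\Gamma^-$.
- If $r\ge q_{w^+}$, then $V=V^{w^+}$ and $f(r)\ge\Gamma^+$.
- Otherwise, $V=F$ and $\Gamma^-\le f(r)\le\Gamma^+$.

In each case the right derivative of $V$ is the stated median. ∎

### Proof of Lemma 1

If $|f^\tau(h',\cdot)|\le W$ on $[0,1]$, then $|A|,|B|\le1+\bar\alpha W\le W$. Since $\varphi_\tau\in[A,B]$, it follows that $|f^\tau(h,\cdot)|\le3+\bar\alpha W=W$. Backward induction gives the first bound.

With $u=\sigma(x/\tau)$, differentiation gives

$$0\le\partial_\tau\zeta_\tau(x)=-u\ln u-(1-u)\ln(1-u)\le u(1-\ln u)\le u\ln H+\frac1H.$$

The last step uses $1+\ln a\le a$ at $a=1/(uH)$. Hence $|\partial_\tau\varphi_\tau|\le\kappa_\tau\ln H+1/H$.

Let $E=\|f^\tau-f^{\tau'}\|_\infty$ and $d=|\tau-\tau'|$. Fix $r$, and write $\Delta(h)=|f^\tau(h,r)-f^{\tau'}(h,r)|$. At each successor $h'$, apply the mean value theorem between the two quadruples $(y,A,B,\tau)$. The condition $A\le B$ holds along this segment. We obtain numbers $\kappa(h')\in[0,1]$ such that

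$$\Delta(h)\le\mathbb E\Big[(1-\kappa(h'))\Delta(h')+\kappa(h')(\bar\alpha E+d\ln H)+\frac dH\ \Big|\ h\Big].$$

Backward induction gives $\Delta(h_t)\le\bar\alpha E+d\ln H+(H-t)d/H$. Thus $E\le\bar\alpha E+d(1+\ln H)$, which is the second bound. ∎

### Proof of Lemma 2

We have $0\le\zeta_\tau''(x)\le\sigma(x/\tau)/\tau$ and $\sigma(a+a')\le\exp(|a'|)\sigma(a)$. Each of the arguments $A-y$ and $y-B$ differs from its estimate by at most $2e$. The remainder in the full first-order expansion of $\varphi_\tau$ at $(\hat y,\hat A,\hat B)$ is therefore at most

$$\frac{(2e)^2}{2\tau}\exp(2e/\tau)\,\hat\kappa=2\rho\exp(2\rho)\,\hat\kappa e\le3\rho\,\hat\kappa e,$$

where we used $\rho\le1/6$. The first-order terms in $A$ and $B$ total at most $\bar\alpha\hat\kappa e$. Finally, $\bar\alpha+3\rho=1-3\rho$. ∎

### Proof of Proposition 4

Let $e_j=\rho\tau_j$. We prove by induction on $j\le J$ that, for all $h$ and $r\in[0,1]$,

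$$\Pr\big(|\mathrm{Est}(j,h,r)-f^{\tau_j}(h,r)|>e_j\big)\le\gamma.\tag{10}$$

The case $j=0$ holds because $e_0=W$.

Suppose that (10) holds for some $j<J$. Let $\tau=\tau_j$, and consider one repetition in a call at level $j+1$. At $h_s$, let $y,A,B$ be the exact values computed from $f^\tau$. Let $\mathcal R_s$ be the expression inside the absolute value in Lemma 2, and let $\hat\kappa_s$ be the corresponding coefficient.

Given $h_s$, all three recursive answers are accurate to $e_j$ with probability at least $1-3\gamma$. In that event, Lemma 2 gives $|\mathcal R_s|\le\hat\kappa_s(1-3\rho)e_j$. In every event, $|\mathcal R_s|\le4W$.

Define the bias $b(h_s)=\mathbb E[Y_s\mid h_s]-f^\tau(h_s,r)$. Given $h_s$, the variable $Y_s$ is independent of the three calls at $h_s$. Subtracting the equation for $f^\tau$ from the expected update of $Y$ gives

$$b(h_{s-1})=\mathbb E\big[(1-\hat\kappa_s)\,b(h_s)-\mathcal R_s\ \big|\ h_{s-1}\big],\qquad b(h_H)=0.$$

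By backward induction,

$$|b(h_s)|\le(1-3\rho)e_j+12W\gamma(H-s)\le(1-3\rho)e_j+\frac{\nu\delta}4.$$

Each update increases $|Y|$ by at most $2+2W$, so $|Y_t|\le4WH$. By Hoeffding's inequality, the average of the $N$ repetitions is within $\nu\delta/4$ of its mean with probability at least $1-\gamma$.

Since $j<J$, we have $\nu\delta/2<\nu\Lambda\tau_j=\rho e_j$. Lemma 1 also gives $\|f^{\tau_{j+1}}-f^{\tau_j}\|_\infty\le\rho e_j$. With probability at least $1-\gamma$, the error of the average relative to $f^{\tau_{j+1}}(h_t,r)$ is thus at most

$$(1-3\rho)e_j+2\rho e_j\le(1-\nu)e_j=e_{j+1}.$$

Truncation cannot increase this error, so (10) follows.

At level $J$, the error relative to $f$ is at most $(\rho+\Lambda)\tau_J\le\delta$ with probability at least $1-\gamma$. Its expectation is at most $\delta+2W\gamma\le2\delta$.

A call makes at most $3HN$ recursive calls and does $O(HN)$ other work. Since $\ln(HN)=O(\ln(H/\delta))$ and $J=O(\ln^2(H/\delta))$, the cost bound follows. No sampling instruction refers to $r$ or to the data. ∎

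### Proof of Theorem 1

*One block.* We may regard all collections $\omega(k,h)$ as drawn in advance, independently of one another and of the block's actual signals. Once they are fixed, every $p^{(k)}$ is an ordinary policy.

Assumption 1(c) holds for each block. Indeed, earlier prices were at least cost, so the initial reference prices are at least those produced by pricing at cost.

Fix the collections of rounds before $k$. This fixes the data of (3). For any product, $f(h,\cdot)$ is nondecreasing with values in $[-W,W]$ on $[0,1]$. Replacing it by its values at the left endpoints of the grid cells causes an integrated error of at most $2W\delta$. By Proposition 4,

$$\mathbb E\sup_{q\in[0,1]}\big|\hat F_h(q)-F_h(q)+F_h(0)\big|\le2\delta+2W\delta\le3W\delta.$$

The chosen $q$ therefore has expected excess $\psi_h(r-q)+F_h(q)-V_h(r)$ at most $6W\delta$, whatever the incoming $r$. The Bellman equations telescope, so the expected suboptimality in (3) is the sum of these excesses.

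Summing over products requires no independence between them. Thus $p^{(k)}$ maximizes the expected surrogate with an expected error of at most $6KW\delta nH$.

The initial gap is at most $3MnH$. To see this, note that changing prices moves each $R_t$ by at most $Mn$ and each term $m_{it}\eta_{it}(z_{it})$ by at most $2M$. Iterating Proposition 2, the expected gap of $p^{(I)}$ is at most

$$3MnH(1-\theta)^I+\frac{6KW\delta nH}\theta\le\frac{\varepsilon nH}2.$$

*Joining the blocks.* The prices of the optimal full-horizon policy are feasible in each block, whatever the initial reference prices. If we start them from the algorithm's reference prices, the reference price in the block's $s$-th period changes by at most $\bar\alpha^{s-1}$. Block profit then changes by at most $nM/(1-\bar\alpha)$.

There are at most $T/H$ blocks after the first. The expected sum of the block optima is therefore at least $\mathrm{OPT}-\varepsilon nT/2$. The losses within blocks add at most $\varepsilon nT/2$, which proves the profit guarantee. Uniqueness and the price bound follow from Proposition 1, applied with horizon $T$.

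*Work.* By Proposition 4, the work for one product at one history in one round is at most $Z=\exp(O(\ln^3(1/\varepsilon)))$, apart from obtaining the data (4). This includes the final minimization, which compares the feasible grid points, the two endpoints and, if feasible, $r$. The same $Z$ bounds the number of histories whose data are needed, for all products together.

Let $C_k$ bound the oracle calls, and the operations per product, needed to evaluate $p^{(k)}$ at a history and its predecessors in the block. The data (4) for all products at one history require one such evaluation of $p^{(k-1)}$ and $O(1)$ oracle calls. Hence

$$C_0=O(H),\qquad C_k\le HZ\,(C_{k-1}+O(1)).$$

Since $I=O(\ln(1/\varepsilon))$, we get $C_I=\exp(O(\ln^4(1/\varepsilon)))$. At most $HC_I$ collections are stored during a block, and each is indexed by at most $H$ signals. Retrieving them by linear search changes only the constant in the exponent. ∎

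### Proof of Theorem 2

Maximum cut on cubic graphs is NP-hard to approximate within some constant factor less than one (Alimonti and Kann 2000). Given a cubic graph, orient its edges arbitrarily and create one product for each vertex and each edge.

Let $\delta=1/32$, and restrict all prices to $[\frac12-\delta,\frac12+\delta]$. There are no reference effects in period 1. In period 2, vertex products have $(\eta^+,\eta^-)=(1,0)$, and edge products have $(\eta^+,\eta^-)=(1,1)$.

All own-price coefficients equal 2. The product of edge $(i,j)$ is linked to vertex $i$ in period 1 and to vertex $j$ in period 2. Each link has cross-price coefficient $1/8$ in both directions. For a product with $k_t$ links in period $t$ and with $\bar\eta=(\eta^++\eta^-)/2$ in period 2, set

$$b_1=2-\frac{k_1}8-\frac{\bar\eta}2,\qquad b_2=2-\frac{k_2}8+\frac{\bar\eta}2.$$

Then add $\delta$ to $b_1$ for each vertex product. All intercepts lie in $[11/8,3]$, so the stated constants apply. Demand is positive at all feasible prices.

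Write the two prices of vertex $i$ as $\frac12+\delta s_i$ and $\frac12+\delta s_i'$. Write those of an edge as $\frac12+\delta u$ and $\frac12+\delta u'$. Expand profit using $\max\{z,0\}=(z+|z|)/2$. The intercepts cancel the linear terms of order $\delta$. The terms involving the edge $(i,j)$ are

$$\delta^2\Big[-2u^2-3u'^2+uu'+\frac{s_iu+s_j'u'}4\Big].$$

This concave expression is maximized at the feasible point $u=(6s_i+s_j')/92$, $\ u'=(s_i+4s_j')/92$. After this substitution, profit equals a constant plus

$$\frac\delta4\sum_i|s_i-s_i'|+\delta^2\Psi,$$

where

$$\Psi=\sum_i\big[s_i-2s_i^2-2s_i'^2+s_i'\max\{s_i-s_i',0\}\big]+\sum_{(i,j)}\frac{3s_i^2+s_is_j'+2s_j'^2}{368}.$$

On the cube, $\Psi$ is 8-Lipschitz in each coordinate. Move $(s_i,s_i')$ to $(1,-1)$ if $s_i\ge s_i'$, and to $(-1,1)$ otherwise. The $\ell_1$ distance moved equals the increase in $|s_i-s_i'|$. Since $\delta/4=8\delta^2$, profit does not decrease.

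After rounding, each vertex term of $\Psi$ equals $-5$, and each edge term equals $(5-s_is_j)/368$. Profit is then a constant plus $\delta^2/184$ times the size of the cut defined by $s$.

Prices within $\varepsilon_0nT$ of optimal therefore yield a cut within $368\varepsilon_0n/\delta^2$ of the maximum. The maximum cut contains at least half of the edges, that is, at least $3n/10$ edges. For small enough $\varepsilon_0$, finding such a cut is NP-hard. ∎

### Proof of Theorem 3

Fix $k\ge1$ and a prime $\ell$ with $16k<\ell\le32k$. Let $\mathbb F$ be the field with $\ell$ elements, let $\mathbb F^*=\mathbb F\setminus\{0\}$, and let $T=k+1$.

*Signals.* Put $\xi_1=1$, and let $\xi_2,\dots,\xi_T$ be independent and uniform on $\mathbb F^*$. The histories form a tree of depth $k$. A *labeling* consists of a root label and a slope $s(h)\in\mathbb F$ at each internal node. The other labels are given by

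$$\lambda(h,\xi)=\lambda(h)+\xi\,s(h).$$

Each labeling defines an instance, in which the last signal also announces the leaf label. The data below are fixed functions of the signals. Thus an evaluation reveals nothing about the labeling, and a simulation reveals at most one leaf label.

*Fewer than $2^k$ leaves reveal nothing about the root.* We claim that for every set of fewer than $2^k$ leaves, some labeling with root label 1 vanishes on that set. This is clear for $k=0$. For $k\ge1$, at most one child of the root has $2^{k-1}$ or more of the given leaves below it. If there is such a child, choose the root slope to give it label 0, and use zero slopes in its subtree. In every other subtree, use a suitable multiple of the labeling given by induction. This proves the claim.

Adding this labeling is a bijection between labelings with root label 0 and those with root label 1, and it preserves the labels of the given leaves. Now fix all other randomness, and consider any transcript that reads fewer than $2^k$ leaves, even adaptively. Equally many labelings of each kind produce that transcript.

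*Products.* There are $n\le3\ell^2$ products, of three types. Let $\delta=1/(1000\,\ell nT)$.

- A *choice* product $(v,s)\in\mathbb F^2$ has price $\frac12+(-1)^t\delta\,y_t(v,s)$, where $y_t(v,s)\in[0,1]$. Its reference price is its own previous price.
- A *carrier* $[\xi,v]$, for $\xi\in\mathbb F^*$ and $v\in\mathbb F$, has price $\frac12+(-1)^{t-1}\delta\,\mu_t(\xi,v)/\ell$, where $\mu_t(\xi,v)\in[0,\ell]$. Its reference price averages the choice products $(v-\xi s,s)$ over $s\in\mathbb F$.
- A *check* $\langle\xi,v\rangle$ has price $\frac12$. Its reference price puts weight $\frac12$ on the carrier $[\xi,v]$ and weight $\frac1{2\ell}$ on each choice product $(v,s)$, $s\in\mathbb F$.

The column sums of this matrix $\Theta$ are at most three. Write $\mu_t(v)=\mu_t(\xi_t,v)$. Use the price bounds to force $\mu_1(v)=\mathbf 1\{v=0\}$ and $\mu_T(v)=\mathbf 1\{v=\lambda(h_T)\}$.

In period $t\ge2$, call the carriers $[\xi_t,v]$ and the checks $\langle\xi_{t-1},v\rangle$ *active*. They have $(\eta^+,\eta^-)=(0,1)$, and all other reference coefficients are zero. Costs are zero. Base demand is $b_{jt}-2p_j$, where

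$$b_{jt}=2+\tfrac14\mathbf 1\{j\text{ is active at }t\}-\tfrac14\sum_{i\text{ active at }t+1}\Theta_{ij}.$$

For $t<T$, the last sum is $3/(2\ell)$ for a choice product, $1/2$ for a carrier $[\xi_t,v]$, and zero otherwise. For $t=T$ it is empty. So $b_{jt}$ is determined by $h_t$ and lies in $[15/8,9/4]$, and Assumption 1 holds with the stated constants.

*Profit measures consistency.* Define

$$\mathcal E=\sum_{t=1}^k\sum_v\Big(\Big|\sum_sy_t(v,s)-\mu_t(v)\Big|+\Big|\sum_sy_t(v-\xi_{t+1}s,s)-\mu_{t+1}(v)\Big|\Big).$$

The values $|z|=|r-p|$ of the active products sum to at least $\delta\mathcal E/(2\ell)$. Since $\min\{z,0\}=(z-|z|)/2$, profit is a quadratic function minus $\frac12\sum_{\text{active}}p|z|$.

By the choice of $b$, the quadratic function has zero gradient at $p\equiv\frac12$. It therefore differs from its value $P_0$ at that point by at most $3\delta^2nT$. All prices exceed $1/4$, so

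$$P\le P_0+3\delta^2nT-\frac{\delta\,\mathcal E}{16\ell},\qquad\text{and}\qquad P\ge P_0-3\delta^2nT\ \text{ if }\mathcal E=0.$$

*Root label 0.* Let $\mu_t$ be the indicator of $\lambda(h_t)$, and for $t\le k$ let $y_t$ be the indicator of $(\lambda(h_t),s(h_t))$. This policy has $\mathcal E=0$. If $\varepsilon\le\delta^2$, the algorithm's guarantee therefore implies $\mathbb E\,\mathcal E\le112\,\ell\delta nT<1/8$. Hence $\Pr(\mathcal E\le1/2)\ge3/4$.

*Root label 1.* Let $X_t$ be the sum of $y_t(v,s)$ over the pairs with $v\ne\lambda(h_t)$ and $v+\xi_{t+1}s=\lambda(h_{t+1})$. Then $\mu_{t+1}(\lambda(h_{t+1}))$ exceeds $\mu_t(\lambda(h_t))$ by at most $X_t$ plus the period-$t$ terms of $\mathcal E$. This quantity starts at 0 and ends at 1, so

$$1\le\sum_{t=1}^kX_t+\mathcal E.$$

Similarly, the total mass $|y_t|=\sum_{v,s}y_t(v,s)$ is at most $1+\mathcal E$ for each $t\le k$.

A pair with $v\ne\lambda(h_t)$ contributes to $X_t$ for at most one value of $\xi_{t+1}$, and $y_t$ is chosen before $\xi_{t+1}$ is seen. Thus $\mathbb E[X_t\mathbf 1\{|y_t|\le2\}]\le2/(\ell-1)$. If $\mathcal E\le1/2$, then $\sum_tX_t\mathbf 1\{|y_t|\le2\}\ge1/2$. Markov's inequality gives

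$$\Pr(\mathcal E\le1/2)\le\frac{4k}{\ell-1}\le\frac14.$$

*Conclusion.* Choose the slopes uniformly at random. The quantity $\mathcal E$ is determined by the transcript, and its distribution differs between the two root labels. Some run must therefore read at least $2^k$ leaves. The actual signals reveal only one leaf, so some period uses at least $(2^k-1)/T$ simulations. Finally, $\delta=\Theta(k^{-4})$, so the condition $\varepsilon\le\delta^2$ allows $k=\Omega(\varepsilon^{-1/8})$. ∎
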